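\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\DeclareMathOperator{\supp}{supp}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lloss}{\mathcal{L}^{\mathrm{loss}}}
\newcommand{\KL}[2]{D(#1\Vert #2)}
\newcommand{\pag}{{\mathrm{pa}(g)}}
\newcommand{\SG}{{n(g)}}
\newcommand{\EPg}{\hat{\sigma}_g}

\begin{document}

\title{A minimax proof of the mismatch cost decomposition for
finite-state systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropy produced by a physical device depends on the distribution of
its inputs. Wolpert and Kolchinsky determined this dependence for any
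finite-state device, on any set of inputs with finite expected entropy
flow. The entropy production is a drop in Kullback-Leibler divergence to
an optimal ``prior'' plus a linear term, and the prior is unique within
each ``island'' of the dynamics. We give a short, self-contained proof of
their theorem, with no added assumptions. Earlier proofs use separate
arguments to show that the prior has full support, that it satisfies a
stationarity condition, and that it is unique. We instead use an
elementary minimax lemma to choose one map from outputs back to inputs.
All three properties then follow from the vanishing of two non-negative
terms, and the entropy production is never differentiated or perturbed.
We also recover the resulting decompositions of the cost of running a
serial-reinitialized circuit.
\end{abstract}

\maketitle

\section{Introduction}

The thermodynamics of computation began with the question of how much
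heat a logical operation must release~\cite{landauer}. Nonequilibrium
statistical physics answers it with a lower bound, the drop in the
entropy of the system that performs the operation~\cite{parrondo}.
Attaining the bound generally requires a process tailored to the
distribution of the inputs. A gate in a circuit, however, has to work with
whatever distribution the rest of the circuit supplies. So one needs to
know how the entropy production (EP) of a \emph{fixed} process varies with
its initial distribution.

Wolpert and Kolchinsky settled this question for finite-state systems in
Theorem~1 of~\cite{wk}, on which their analysis of circuits rests. The
inputs with finite expected entropy flow (EF) split into ``islands'',
which have no outputs in common. Each island carries a unique distribution
of least EP, called its prior. The EP of any distribution over these
inputs is the average of the islands' minimal values plus a ``mismatch
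cost'', the amount by which the process shrinks the Kullback-Leibler (KL)
divergence to the prior.

For a minimizer that is known to have full support, the mismatch cost
formula is a short exercise in calculus~\cite{kw17}. Most of the work in
proving the complete theorem goes into two other issues.

\vspace{5pt}
\noindent I) A minimizer might give some inputs probability zero. At such
a point the initial and final entropies can both have infinite slope, and
they enter the EP with opposite signs. Existing proofs exclude this case
by comparing the two singularities.

\vspace{5pt}
\noindent II) An island might have several minimizers. Existing proofs
exclude this with a further argument, using the equality case of the
log-sum inequality or the Hessian of the EP.

\vspace{5pt}
Both issues disappear if we first optimize a \emph{reverse map}, which
guesses the input from the output. A guess that rules out a possible
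transition has logarithmic score $-\infty$, so the reverse map with the
best worst-case score rules out none. Every minimizer of EP turns out to
have this same reverse map as its Bayesian inverse. Bayes' rule then
determines the minimizer and shows that it is positive.

\subsection{Contributions}

\noindent\textbf{1)} We prove Theorem~1 of~\cite{wk} in full, for any
stochastic map between finite sets and any set of inputs of finite cost.
One argument replaces the separate treatments of support, stationarity and
uniqueness. Apart from standard inequalities, its only tool is a classical
minimax lemma, which we also prove, in one paragraph.

\noindent\textbf{2)} We read off from the proof a max-min formula for the
least EP of an island.

\vspace{5pt}
For completeness we also deduce the two circuit decompositions,
Theorems~2 and~3 of~\cite{wk}. All three theorems are due to Wolpert and
Kolchinsky. Reverse maps and minimax arguments are likewise established
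tools of information theory, whose sources we give in
Section~\ref{sec:related}. What we add is their use to shorten the proof.

\subsection{Roadmap}

Section~\ref{sec:background} fixes definitions.
Section~\ref{sec:decomp} states the theorem and explains the idea of the
proof, and Section~\ref{sec:circuits} states the consequences for
circuits. Section~\ref{sec:related} compares the proof with earlier ones,
and Section~\ref{sec:discussion} discusses its scope. The proof itself is
in Appendix~\ref{app:main}. The circuit results are derived in
Appendix~\ref{app:circuits}.

\section{Background}
\label{sec:background}

\subsection{General notation}

All state spaces are finite, as in~\cite{wk}. For $\sZ\subseteq\sX$, let
$\Delta_\sZ$ be the set of distributions over $\sX$ with support in $\sZ$.
For $c\subseteq\sX$, let $p(c)=\sum_{x\in c}p(x)$, and when $p(c)>0$ let
$p^c\in\Delta_c$ be $p$ conditioned on $c$. A \textbf{map} is a
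conditional distribution $P(y|x)$ of $y\in\sY$ given $x\in\sX$. It sends
$p$ to $[Pp](y)=\sum_xP(y|x)p(x)$. We write $\E_p[f]=\sum_xp(x)f(x)$. In
this and every other sum weighted by probabilities, terms of weight zero
are omitted.

\subsection{Information theory}

Shannon entropy is $S(p)=-\E_p[\ln p]$, and KL divergence is
$\KL{p}{r}=\E_p[\ln(p/r)]$. We need three standard facts. The first is
Gibbs' inequality: $\KL{p}{r}\ge0$, with equality only if $p=r$. The
second is Jensen's inequality, $\E_p[e^h]\ge e^{\E_p[h]}$~\cite{cover}.
The third is that a weighted geometric mean $\prod_it_i^{w_i}$, with
positive weights summing to $1$, is a concave function of
$t\ge0$~\cite{hlp}.

\subsection{Stochastic thermodynamics}

Suppose a process implements $P$, and let $f(x)$ be the expected entropy
that it passes to its reservoirs when started in $x$. On initial
distribution $p$, its \textbf{entropy flow} is $\Q(p)=\E_p[f]$ and its
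\textbf{entropy production} is
\begin{equation}
\sigma(p)=S(Pp)-S(p)+\Q(p).
\end{equation}
We use only this functional form. In particular, we assume neither
Markovian dynamics nor local detailed balance.

\subsection{Islands of a map}

Call $x,x'\in\sZ$ \textbf{neighbors} if $P(y|x)>0$ and $P(y|x')>0$ for
some $y$. The connected components of the resulting graph on $\sZ$ are the
\textbf{islands} of $P$ in $\sZ$~\cite{wk}. The set of islands is written
$L_\sZ(P)$, or $L(P)$ when $\sZ=\sX$.

\subsection{Circuit theory}
\label{sec:circuitdef}

The following model from~\cite{wk} is needed only for
Section~\ref{sec:circuits}. A \textbf{circuit} is a finite directed
acyclic graph in which every node has at most one child. Each node $v$ has
a state space $\sX_v$ containing an initialized state $\emptyset$. The
nodes without parents are the inputs, and the others form the set $G$ of
\textbf{gates}. Gate $g$ has parents $\pag$ and computes a map
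$\pi_g(x_g|x_\pag)$. We put $\SG=\pag\cup\{g\}$. A subset $W\subseteq G$
consists of \textbf{wires}, each of which copies its single parent.

In a \textbf{serial-reinitialized} (SR) circuit, all gates start in state
$\emptyset$ and then run one at a time, parents before children. Running
$g$ applies
\begin{equation}
P_g(x'_\SG|x_\SG)=\pi_g(x'_g|x_\pag)
\prod_{v\in\pag}\delta(x'_v,\emptyset)
\label{eq:Pg}
\end{equation}
to $\SG$, where $\delta$ is the Kronecker delta, and leaves the other
nodes alone. The EF of this step is $\E_{p_\SG}[f_g]$, for a function
$f_g$ of $x_\SG$ only. Here $p_\SG$, like $p_\pag$ below, is the marginal
just before $g$ runs. The EF of the circuit is the sum over all steps.

\section{Decomposition of EP}
\label{sec:decomp}

The theorem applies to any function with the same form as EP.

\begin{theorem}[Wolpert and Kolchinsky~\cite{wk}]
\label{thm:main}
Let $P$ be a map between finite sets $\sX$ and $\sY$, let
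$f:\sX\to\mathbb{R}\cup\{\infty\}$ be finite on $\sZ\subseteq\sX$, and put
\[
\Gamma(p)=S(Pp)-S(p)+\E_p[f].
\]
For each $c\in L_\sZ(P)$, the function $\Gamma$ has exactly one minimizer
in $\Delta_c$, and its support is all of $c$. If $q\in\Delta_\sZ$ is any
distribution whose conditionals $q^c$ are these minimizers, then for all
$p\in\Delta_\sZ$,
\begin{multline}
\Gamma(p)=\KL{p}{q}-\KL{Pp}{Pq}\\
+\sum_{c\in L_\sZ(P)}p(c)\,\Gamma(q^c).
\label{eq:main}
\end{multline}
\end{theorem}

Such a $q$ is called a \textbf{prior}. Its weights $q(c)$ must be positive
for the conditionals to exist, and are otherwise arbitrary. When $\Gamma$
is EP, the drop in divergence in Eq.~\eqref{eq:main} is the
\textbf{mismatch cost} and the last sum is the \textbf{residual EP}.

To describe the proof, fix an island $c$. A \textbf{reverse map} is any
conditional distribution $R(x|y)$ of $x\in c$ given $y\in\sY$. Its
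\textbf{score} on input $x\in c$ is
\begin{equation}
h_R(x)=f(x)+\sum_yP(y|x)\ln\frac{R(x|y)}{P(y|x)},
\label{eq:score}
\end{equation}
which lies in $[-\infty,\infty)$. Each $p\in\Delta_c$ gives a forward and
a backward distribution over $c\times\sY$,
\begin{equation}
\begin{aligned}
F_p(x,y)&=p(x)P(y|x),\\
B_{p,R}(x,y)&=[Pp](y)R(x|y).
\end{aligned}
\label{eq:joints}
\end{equation}
Whenever $h_R$ is finite on $\supp p$, expanding the logarithm gives
\begin{equation}
\Gamma(p)=\E_p[h_R]+\KL{F_p}{B_{p,R}}.
\label{eq:identity}
\end{equation}

Let $\lambda$ be the minimum of $\Gamma$ over $\Delta_c$. For each $p$,
the reverse map given by Bayes' rule makes the divergence vanish, and so
scores at least $\lambda$ on average. By minimax, a \emph{single} reverse
map scores at least $\lambda$ on \emph{every} input. For that map,
Eq.~\eqref{eq:identity} writes $\Gamma(p)-\lambda$ as a sum of two
non-negative terms, which must both vanish at a minimizer. The vanishing
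of the divergence determines the minimizer and makes it positive. The
vanishing of the other term makes the score constant, which is
Eq.~\eqref{eq:main} in another form. (See Appendix~\ref{app:main} for the
complete proof.)

The same reasoning describes the residual EP without reference to the
prior.

\begin{corollary}
\label{cor:dual}
Under the assumptions of Theorem~\ref{thm:main}, each island $c$ obeys
\[
\Gamma(q^c)=\max_R\,\min_{x\in c}\,h_R(x).
\]
\end{corollary}

Thus any reverse map gives a lower bound on the least EP of an island,
just as any initial distribution gives an upper bound.

\begin{example}
If $P$ is deterministic, an island $c$ has one output $y$, and
$h_R(x)=f(x)+\ln R(x|y)$. The smallest score is largest when all scores
agree, that is, when $R(x|y)\propto e^{-f(x)}$. Hence
$\Gamma(q^c)=-\ln\sum_{x\in c}e^{-f(x)}$ and $q^c(x)=R(x|y)$.
\end{example}

\begin{example}
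Take a bit with $P(0|0)=1$ and $P(0|1)=P(1|1)=1/2$, and let
$f(0)=\ln(4/3)$ and $f(1)=0$. Issue (I) arises here, since both entropies
have infinite slope at $p(1)=0$. The reverse map with $R(0|0)=3/4$,
$R(1|0)=1/4$ and $R(1|1)=1$ scores $0$ on both inputs. Therefore
$\Gamma(p)=\KL{F_p}{B_{p,R}}$ on the whole simplex, boundary included.
This vanishes only for $p=(3/5,2/5)$, which is the prior.
\end{example}

\section{Thermodynamic costs of SR circuits}
\label{sec:circuits}

Let $p$ be the initial distribution of an SR circuit. Write $\LL(p)$ for
the drop in the joint entropy of all nodes during the whole run, and
$\LL_g(p)$ for the drop while $g$ runs. The quantity $\LL(p)$ is the
\textbf{Landauer cost}, and the \textbf{circuit Landauer loss} is
\[
\Lloss(p)=\sum_{g\in G\setminus W}
\big[S(p_\pag)-S(\pi_gp_\pag)-\LL_g(p)\big].
\]
The \textbf{subsystem EP} of $g$ is
$\EPg(r)=S(P_gr)-S(r)+\E_r[f_g]$, for distributions $r$ over $\sX_\SG$.
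For a distribution over $\sX_\pag$, we evaluate $\EPg$ by setting
$x_g=\emptyset$.

\begin{theorem}[Theorems 2 and 3 of~\cite{wk}]
\label{thm:circuit}
Consider an SR circuit as defined in Section~\ref{sec:circuitdef}.

(a) If every $f_g$ is finite, and $q_\SG$ is a prior of $\EPg$ over
$\sX_\SG$, then the total EF is
\begin{align*}
\Q(p)={}&\LL(p)+\Lloss(p)\\
&+\sum_{g\in G}\big[\KL{p_\SG}{q_\SG}\\
&\qquad\qquad-\KL{P_gp_\SG}{P_gq_\SG}\big]\\
&+\sum_{g\in G}\sum_{c\in L(P_g)}p_\SG(c)\,\EPg(q_\SG^c).
\end{align*}

(b) If every $f_g$ is finite on the states with $x_g=\emptyset$, and
$q_\pag$ is a prior of $\EPg$ over $\sX_\pag$, then
\begin{align*}
\Q(p)={}&\LL(p)+\Lloss(p)\\
&+\sum_{g\in G\setminus W}\big[\KL{p_\pag}{q_\pag}\\
&\qquad\qquad-\KL{\pi_gp_\pag}{\pi_gq_\pag}\big]\\
&+\sum_{g\in G}\sum_{c\in L(\pi_g)}p_\pag(c)\,\EPg(q_\pag^c).
\end{align*}
\end{theorem}

Each formula adds the mismatch costs and residual EPs of the gates to two
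terms that do not depend on how the gates are built. The formulas differ
in which initial states of a gate are allowed when its prior is chosen.

\section{Related work}
\label{sec:related}

Kolchinsky and Wolpert~\cite{kw17} derived the mismatch cost formula by
differentiating at a minimizer assumed to have full support. They also
noted that mismatch cost is a conditional divergence between two Bayesian
inverses. Equation~\eqref{eq:identity} uses the same divergence, with one
of the inverses replaced by an arbitrary reverse map.

The general theorem appeared in~\cite{wk}. Its proof there has four
lemmas, which give a formula for directional derivatives, full support,
uniqueness, and additivity over islands. It also uses an auxiliary theorem
on minimizers over convex sets, a splitting of the KL terms over islands,
and a reduction to the case $\sZ=\sX$. We use none of these results. We do
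keep one idea from its uniqueness lemma, that of carrying a ratio along a
chain of neighbors. In our proof that step yields full support as well.

Riechers and Gu~\cite{rg} and Kolchinsky and Wolpert~\cite{kw21} extended
the formula to quantum processes, and the latter also treated infinite
dimensions. Those results are broader than Theorem~\ref{thm:main}. Both
papers take derivatives at the minimizer and deal with its support
separately.

The shortest earlier treatment that we know of is by Yousef, Ansbacher and
Wolpert~\cite[Secs.~SI and SIII]{yaw}. They split the cost over islands,
exclude boundary minimizers by an expansion to order
$\epsilon\ln\epsilon$, apply a Lagrange multiplier, and split the KL terms
over islands. For uniqueness they compute the Hessian of the conditional
entropy $S(X|Y)$, which differs from $-\Gamma$ by a linear term, and
analyze equality in the Cauchy-Schwarz inequality. In our proof, the
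minimax lemma and Bayes' rule take the place of the boundary expansion,
the gradient and the Hessian. The two splittings reduce to cancelling a
factor $q(c)$ in a ratio.

Maximizing $S(X|Y)$ is the special case $f(x)=-S(P(\cdot|x))$ of
minimizing $\Gamma$, and it arises in the study of commitment
capacity~\cite{wni}. Nedi\'c et al.~\cite{nedic} proved uniqueness and
full support for that problem on a connected, non-redundant channel.
Reference~\cite{yaw} identifies the maximum with the smallest worst-case
mismatch cost. That result is Corollary~\ref{cor:dual} for this $f$, with
$R$ restricted to Bayesian inverses. Its derivation begins by establishing
uniqueness and full support. We go in the opposite direction, and obtain
those two properties from minimax.

Optimization over reverse maps, with an identity equivalent to
Eq.~\eqref{eq:identity}, underlies the capacity algorithm of
Arimoto~\cite{arimoto} and Blahut~\cite{blahut}. The view of entropy
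maximization as a game with logarithmic loss, solved by a strategy of
constant loss, is due to Tops{\o}e~\cite{topsoe} and was developed by
Gr\"unwald and Dawid~\cite{gd}. Versions for conditional entropy appear
in~\cite{ommen,farnia}. Lemma~\ref{lem:minimax} is a standard form of the
minimax theorem (see, e.g.,~\cite{fgh}), and we prove it by the familiar
nearest-point argument~\cite{vnm}.

\section{Discussion and Future Work}
\label{sec:discussion}

The proof shows where each hypothesis of Theorem~\ref{thm:main} enters.
Finiteness of $f$ makes the optimal scores finite, so that the optimal
reverse map can undo every possible transition. Connectedness of an island
then lets that map determine the prior. The weights of the islands drop
out because a Bayesian inverse does not depend on them.

The argument is restricted to finite classical systems. It uses
compactness of the set of reverse maps, and it uses joint distributions of
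the initial and final states. It would be interesting to know whether an
optimization over recovery maps could similarly shorten the quantum and
infinite-dimensional proofs in~\cite{rg,kw21}.

\begin{thebibliography}{99}

\bibitem{landauer} R. Landauer, ``Irreversibility and heat generation in
the computing process,'' IBM J. Res. Dev. \textbf{5}, 183 (1961).

\bibitem{parrondo} J. M. R. Parrondo, J. M. Horowitz, and T. Sagawa,
``Thermodynamics of information,'' Nat. Phys. \textbf{11}, 131 (2015).

\bibitem{wk} D. H. Wolpert and A. Kolchinsky, ``Thermodynamics of
computing with circuits,'' New J. Phys. \textbf{22}, 063047 (2020),
arXiv:1806.04103.

\bibitem{kw17} A. Kolchinsky and D. H. Wolpert, ``Dependence of
dissipation on the initial distribution over states,'' J. Stat. Mech.
083202 (2017), arXiv:1607.00956.

\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of
Information Theory}, 2nd ed. (Wiley, 2006).

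\bibitem{hlp} G. H. Hardy, J. E. Littlewood, and G. P\'olya,
\emph{Inequalities}, 2nd ed. (Cambridge University Press, 1952), Ch.~II.

\bibitem{rg} P. M. Riechers and M. Gu, ``Initial-state dependence of
thermodynamic dissipation for any quantum process,'' Phys. Rev. E
\textbf{103}, 042145 (2021), arXiv:2002.11425.

\bibitem{kw21} A. Kolchinsky and D. H. Wolpert, ``Dependence of
integrated, instantaneous, and fluctuating entropy production on the
initial state in quantum and classical processes,'' Phys. Rev. E
\textbf{104}, 054107 (2021), arXiv:2103.05734.

\bibitem{yaw} M. Yousef, B. Ansbacher, and D. H. Wolpert, ``Minimax
entropy production for arbitrary processes,'' arXiv:2610.03478 (2026),
with Supplemental Material.

\bibitem{wni} A. Winter, A. C. A. Nascimento, and H. Imai, ``Commitment
capacity of discrete memoryless channels,'' in \emph{Cryptography and
Coding}, LNCS 2898 (Springer, 2003), p.~35.

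\bibitem{nedic} N. Nedi\'c, M. Kova\v{c}evi\'c, D. \v{C}apko, and
S. Vukmirovi\'c, ``Notes on conditional entropy and commitment capacity,''
Probab. Math. Statist. \textbf{45}, 115 (2025).

\bibitem{arimoto} S. Arimoto, ``An algorithm for computing the capacity of
arbitrary discrete memoryless channels,'' IEEE Trans. Inf. Theory
\textbf{18}, 14 (1972).

\bibitem{blahut} R. E. Blahut, ``Computation of channel capacity and
rate-distortion functions,'' IEEE Trans. Inf. Theory \textbf{18}, 460
(1972).

\bibitem{topsoe} F. Tops{\o}e, ``Information-theoretical optimization
techniques,'' Kybernetika \textbf{15}, 8 (1979).

\bibitem{gd} P. D. Gr\"unwald and A. P. Dawid, ``Game theory, maximum
entropy, minimum discrepancy and robust Bayesian decision theory,'' Ann.
Statist. \textbf{32}, 1367 (2004).

\bibitem{ommen} T. van Ommen, W. M. Koolen, T. E. Feenstra, and
P. D. Gr\"unwald, ``Robust probability updating,'' Int. J. Approx. Reason.
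\textbf{74}, 30 (2016), arXiv:1512.03223.

\bibitem{farnia} F. Farnia and D. Tse, ``A minimax approach to supervised
learning,'' in \emph{Advances in Neural Information Processing Systems 29}
(2016).

\bibitem{fgh} K. Fan, I. Glicksberg, and A. J. Hoffman, ``Systems of
inequalities involving convex functions,'' Proc. Amer. Math. Soc.
\textbf{8}, 617 (1957).

\bibitem{vnm} J. von Neumann and O. Morgenstern, \emph{Theory of Games and
Economic Behavior} (Princeton University Press, 1944).

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main} and its corollary}
\label{app:main}

\subsubsection*{Preliminaries}

We first check Eq.~\eqref{eq:identity}. If $h_R$ is finite on $\supp p$,
then $B_{p,R}>0$ wherever $F_p>0$, and Eqs.~\eqref{eq:score}
and~\eqref{eq:joints} give
\begin{align*}
&\KL{F_p}{B_{p,R}}\\
&\quad=\sum_{x,y}F_p(x,y)
\left[\ln\frac{p(x)}{[Pp](y)}-\ln\frac{R(x|y)}{P(y|x)}\right]\\
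&\quad=S(Pp)-S(p)-\E_p[h_R-f]\\
&\quad=\Gamma(p)-\E_p[h_R].
\end{align*}

Next we record the form of the minimax theorem that we use.

\begin{lemma}
\label{lem:minimax}
Let $a_1,\dots,a_n$ be continuous concave real functions on a compact
convex set $K\subset\mathbb{R}^m$. Suppose that for each probability
vector $p$, some $R\in K$ has $\sum_ip_ia_i(R)\ge0$. Then some $R\in K$
has $a_i(R)\ge0$ for all $i$.
\end{lemma}

\begin{proof}
Let $C$ be the set of $w\in\mathbb{R}^n$ such that $w+a(R)\ge0$
coordinatewise for some $R\in K$. We must show $0\in C$. The set $C$ is
convex by concavity, and closed because $a(K)$ is compact. So it has a
point $v$ nearest the origin, and $v\cdot w\ge|v|^2$ for all $w\in C$.
Raising a coordinate keeps a point in $C$, so $v\ge0$. Taking $w=-a(R)$
gives $v\cdot a(R)\le-|v|^2$ for every $R\in K$. If $v\ne0$, this
contradicts the hypothesis for $p=v/\sum_iv_i$.
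\end{proof}

\subsubsection*{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an island $c$. Since $f$ is finite on $c$, the function $\Gamma$ is
continuous on the compact set $\Delta_c$ and attains a minimum $\lambda$
there.

\vspace{5pt}
\noindent\textbf{Step 1: Choose the reverse map.}
Given $p\in\Delta_c$, set $R(x|y)=p(x)P(y|x)/[Pp](y)$ when $[Pp](y)>0$,
and let $R(\cdot|y)$ be uniform on $c$ otherwise. Then $h_R$ is finite on
$\supp p$ and $B_{p,R}=F_p$. By Jensen's inequality and
Eq.~\eqref{eq:identity},
\[
\E_p[e^{h_R}]\ge e^{\E_p[h_R]}=e^{\Gamma(p)}\ge e^\lambda .
\]
The reverse maps form a compact convex set. On that set $e^{h_R(x)}$, with
$e^{-\infty}=0$, is continuous and concave, since it is a positive
constant times the weighted geometric mean
$\prod_{y:P(y|x)>0}R(x|y)^{P(y|x)}$. Lemma~\ref{lem:minimax}, applied to
$a_x(R)=e^{h_R(x)}-e^\lambda$, therefore gives one reverse map $R$ with
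\begin{equation}
h_R(x)\ge\lambda\quad\text{for all }x\in c.
\label{eq:good}
\end{equation}
Fix this $R$. Its scores are finite, so $R(x|y)>0$ whenever $x\in c$ and
$P(y|x)>0$.

\vspace{5pt}
\noindent\textbf{Step 2: Read off the minimizer.}
Let $s\in\Delta_c$ be any minimizer. By Eq.~\eqref{eq:identity},
\begin{equation}
0=\E_s[h_R-\lambda]+\KL{F_s}{B_{s,R}}.
\label{eq:zero}
\end{equation}
Both terms are non-negative, so both vanish. The second then gives
\begin{equation}
s(x)P(y|x)=[Ps](y)R(x|y)
\label{eq:bayes}
\end{equation}
for all $x\in c$ and $y\in\sY$. Hence neighbors $x,x'\in c$ with a common
output $y$ satisfy
\[
s(x)\frac{P(y|x)}{R(x|y)}=s(x')\frac{P(y|x')}{R(x'|y)}.
\]
The two fractions are positive and do not depend on $s$. Following chains
of neighbors from a fixed $x_0\in c$, we get $s(x)=\kappa_x\,s(x_0)$ for
all $x\in c$, with constants $\kappa_x>0$ that do not depend on $s$.
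Normalization forces $s(x)=\kappa_x/\sum_{x'\in c}\kappa_{x'}$. So the
minimizer is unique and has support $c$. Because the first term in
Eq.~\eqref{eq:zero} vanishes, Eq.~\eqref{eq:good} is then an equality for
every $x\in c$.

\vspace{5pt}
\noindent\textbf{Step 3: Average over $p$.}
We now know that $s=q^c$. Let $x\in c$ and $P(y|x)>0$. Every state of
$\sZ$ that can produce $y$ lies in $c$, so $[Pq](y)=q(c)[Ps](y)$. Also
$q(x)=q(c)s(x)$, and so Eq.~\eqref{eq:bayes} gives
$R(x|y)/P(y|x)=q(x)/[Pq](y)$. The equality $h_R(x)=\lambda$ thus reads
\[
f(x)=\Gamma(q^c)-\ln q(x)+\sum_yP(y|x)\ln[Pq](y).
\]
This holds for every island $c$ and every $x\in c$, and all its terms are
finite. Averaging over any $p\in\Delta_\sZ$ gives
\[
\E_p[f]=\sum_cp(c)\Gamma(q^c)-\E_p[\ln q]+\E_{Pp}[\ln Pq].
\]
Adding $S(Pp)-S(p)$ to both sides yields Eq.~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dual}]
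For any reverse map with finite scores, Eq.~\eqref{eq:identity} gives
$\min_xh_R(x)\le\E_{q^c}[h_R]\le\Gamma(q^c)$. For any other reverse map
the minimum is $-\infty$. The map in Eq.~\eqref{eq:good} attains the
bound.
\end{proof}

\section{Derivation of the costs of SR circuits}
\label{app:circuits}

As in~\cite{wk}, we apply Theorem~\ref{thm:main} one gate at a time.

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Gate $g$ is in state $\emptyset$ before it runs, and by Eq.~\eqref{eq:Pg}
its parents are in state $\emptyset$ afterwards. So $S(p_\SG)=S(p_\pag)$
and $S(P_gp_\SG)=S(\pi_gp_\pag)$, and the EF of its step is
\[
\E_{p_\SG}[f_g]=S(p_\pag)-S(\pi_gp_\pag)+\EPg(p_\SG).
\]
If $g$ is a wire, the difference of entropies here is zero. So is
$\LL_g(p)$, since running the wire just exchanges its state with that of
its parent. Moreover, $\sum_{g\in G}\LL_g(p)$ telescopes to $\LL(p)$.
Summing over the gates therefore gives
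\begin{equation}
\Q(p)=\LL(p)+\Lloss(p)+\sum_{g\in G}\EPg(p_\SG).
\label{eq:sum}
\end{equation}

For (a), expand each $\EPg(p_\SG)$ by Theorem~\ref{thm:main}, with map
$P_g$, function $f_g$ and $\sZ=\sX_\SG$.

For (b), note that a distribution $r$ over $\sX_\pag$ has
\[
\EPg(r)=S(\pi_gr)-S(r)+\E_r[f_g(\cdot,\emptyset)].
\]
Expand $\EPg(p_\SG)=\EPg(p_\pag)$ in Eq.~\eqref{eq:sum} by
Theorem~\ref{thm:main}, with map $\pi_g$, function $f_g(\cdot,\emptyset)$
and $\sZ=\sX_\pag$. For a wire, $\pi_g$ is the identity and the two
divergences cancel, so the wires can be left out of the first sum in (b).
\end{proof}

\end{document}
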